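# Robust Chinese Remainder Theorem under a Cap on the Moduli

Claude

*Autonomous unpublished manuscript*

**Abstract.** In frequency estimation from undersampled waveforms, the moduli of the Chinese Remainder Theorem (CRT) are sampling rates, and hardware limits their size. We ask how large the dynamic range of robust CRT for one number can be when any number of integer moduli may be used but none may exceed $m$. Suppose that every residue error is less than $\delta=cm$, with $c$ fixed. A common factor then gives a range of only $O(m)$. We prove that the best range with reconstruction error at most $\delta$ is $\exp\big(m/(\log m)^{1+o(1)}\big)$ if $c<1/8$, and at most $6\delta$ if $c>1/8$. If an error of $\lambda\delta$ is accepted, where $2k-1<\lambda<2k+1$ and $k$ is a positive integer, the same transition occurs at $c=k/(4k+4)$. The moduli are explicit, their number is optimal up to a constant factor for the range obtained, and reconstruction takes polynomial time. We also bound the best range of moduli that are robust up to their least common multiple, and determine its logarithm asymptotically when $1<4\delta\le m/(3\log m)$.

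## I. Introduction

Robust CRT (RCRT) estimates a number in a dynamic range $[0,K]$ from residues that all carry errors smaller than $\delta$. Without errors, integer moduli up to $m$ give the range $\operatorname{lcm}(1,\dots,m)=e^{(1+o(1))m}$; see [6] for this fact and its multidimensional form. We study how much of this range survives noise. Earlier work falls into three groups.

i) **Common divisors.** The closed-form RCRT of Wang and Xia [2] uses a common factor of size at least $4\delta$. Its single-stage extension [3] needs a reference modulus whose gcd with every other modulus is that large. In both cases the lcm is at most $m\cdot\operatorname{lcm}(1,\dots,\lfloor m/4\delta\rfloor)$, so
$$\log K=O(m/\delta+\log m).\tag{1}$$
Multi-stage RCRT [3] can tolerate larger errors by grouping a given set of moduli. It does not say which set to choose under a cap.

ii) **Reduced dynamic range.** The trade-off between $K$ and $\delta$ was found for two moduli in [4]. Xiao, Huang, Ye and Xiao [1] characterized it for any given moduli through the shift pseudo metric, and Guo and Xia [5] treated unequal error bounds. By [1, Corollary 4], the range ends at the first block of $4\delta$ consecutive positive integers that contains a multiple of every modulus. This description is our starting point.

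iii) **Modulus selection.** Random prime moduli are analyzed in [1, Theorem 6], and the bound $K\ge \operatorname{lcm}^{1/(4\delta)}$ is given in [1, Remark 2]. Neither guarantee goes beyond (1). Designs under a modulus bound are optimized for a few moduli in [7]. With a fixed number of integer moduli, the range is polynomial in $m$.

Thus, for $\delta=cm$, these selection rules give at most a polynomial range. Our contributions are as follows. Here $\log_j$ is the $j$-fold iterated natural logarithm, $c$ is fixed, and $m\to\infty$.

- For $\delta=cm$ with $c<1/8$, the best range $K$ satisfies
$$\frac{m}{\log m\,\log_2m\,\log_3 m\cdots}\ \ll\ \log K\ \ll\ \frac{m}{\log m}\,\log_3m\,\log_4m\cdots,$$
where the products run over the factors exceeding $1$. The lower bound uses $O(\log K)$ explicit moduli and a polynomial-time decoder.
- The constant $1/8$ is sharp. We find the corresponding threshold for reconstruction error $\lambda\delta$, for every $\lambda\ge1$ other than $3,5,7,\dots$.
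- For moduli that are robust up to their lcm, we determine the best $\log K$ within a factor $(\log_3m)^{1+o(1)}$ when $\delta=cm$, $c<1/8$. When $\delta\to\infty$ and $4\delta\le m/(3\log m)$, it is $(1+o(1))m/\log\delta$, in place of the $m/\delta$ in (1).

Some ingredients have precedents. Our rule for merging groups of moduli is that of [2], [3]. In work on unit fractions, Croot [9], Bloom [10], and Liu and Sawhney [11] show that a short interval containing multiples of many smooth integers up to $m$ contains one highly divisible integer. Their arguments allow exceptional moduli, but their intervals have length $o(m)$, of order $m/\log m$ in [11]. Here the length is a constant fraction of $m$, up to the sharp threshold. Our iteration through exponentially growing scales resembles that of Ajtai et al. [12]. The upper bound adapts the large-prime recursion of Bleicher and Erdős [13].

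Section II sets up the problem. Sections III and IV give the moduli and the decoder. Section V proves the upper bounds. Section VI treats robustness up to the lcm, and Section VII concludes.

## II. Background

Let $\mathscr M$ be a finite set of positive integers. Write $\langle x\rangle_n\in[0,n)$ for the residue of a real number $x$ modulo $n$, and $\|x\|_n$ for the distance from $x$ to $n\mathbb Z$. An unknown real number $X$ is observed through
$$\tilde r_n=\langle X+\Delta_n\rangle_n,\qquad \Delta_n\in\mathbb R,\quad |\Delta_n|<\delta,\quad n\in\mathscr M .$$

Call $x\in\mathbb R$ **ambiguous** if $\|x\|_n<2\delta$ for all $n\in\mathscr M$. Two numbers can produce the same observation exactly when their difference is ambiguous. For $\lambda\ge1$ define
$$K_\lambda(\mathscr M,\delta)=\inf\{x>2\lambda\delta:\ x\text{ is ambiguous}\}.$$

Every $X\in[0,K]$ can be estimated with error at most $\lambda\delta$ if and only if $K\le K_\lambda(\mathscr M,\delta)$. Indeed, the ambiguous set is open. So if $K\le K_\lambda$, the candidates in $[0,K]$ for an observation have diameter at most $2\lambda\delta$, and their midpoint is a valid estimate. If $K>K_\lambda$, then $0$ can be confused with some $x\in(2\lambda\delta,K)$.

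The usual notion of robustness is $\lambda=1$. When all moduli are at least $4\delta$, the number $K_1+2\delta$ is the least integer $X\ge\min\mathscr M$ with all residues below $4\delta$. This is the quantity in [1, Theorem 3 and Corollary 3].

**Definition 1.** The set $\mathscr M$ is **$\delta$-rigid** if any multiples $y_n\in n\mathbb Z$, $n\in\mathscr M$, with $\max y_n-\min y_n<4\delta$ are all equal.

In the geometry of [1], rigidity says that distinct parallel lines are at shift distance at least $4\delta$. If $\mathscr M$ is $\delta$-rigid with lcm $M$, every ambiguous $x$ has $\|x\|_M<2\delta$. Hence $K_1\ge M-2\delta$. A $\delta$-rigid set is also rigid for every smaller $\delta$.

We consider two problems.

- (1) Estimate $K_\lambda(m,\delta)$, the maximum of $K_\lambda(\mathscr M,\delta)$ over $\mathscr M\subseteq\{1,\dots,m\}$.
- (2) Estimate $K^*(m,\delta)$, the largest lcm of a $\delta$-rigid set $\mathscr M\subseteq\{1,\dots,m\}$.

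**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $\lambda$ | accepted ratio of reconstruction error to $\delta$ |
| $k$, $c_k$ | $k=\lfloor(\lambda+1)/2\rfloor$ and $c_k=k/(4k+4)$ |
| $\Lambda(t)$ | lcm of the positive integers up to $t$ |
| $\pi(t)$ | number of primes up to $t$ |
| $\Pi(t)$ | $1$ for $t\le e$, and $\log t\cdot\Pi(\log t)$ for $t>e$ |
| $[x]$ | integer nearest to $x$ |
| $f\ll g$ | $f=O(g)$; constants may depend on $c$ and $\lambda$ |

The function $\Pi(t)=\log t\,\log_2t\cdots$ is nondecreasing and equals $(\log t)^{1+o(1)}$. We use the prime number theorem in the forms
$$\log\Lambda(t)=t+O\!\left(\frac t{\log^2t}\right),\qquad \pi(t)=\frac t{\log t}\left(1+O\!\left(\frac1{\log t}\right)\right).\tag{2}$$

## III. Modulus Selection

In this section and the next, fix $\lambda\ge1$ with $\lambda\notin\{3,5,7,\dots\}$, and fix $0<c<c_k$. Put $\alpha=4c$ and $W=\Lambda(k)$. Then $\alpha<k/(k+1)$, and either $k=1$ or $\lambda>2k-1$.

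**Definition 2.** Let $m>0$ be real and $\delta=cm$. A set $\mathscr M$ of integers in $[\alpha m,m]$ is **good at level $m$** if $P(\mathscr M)=\operatorname{lcm}(\mathscr M)/W$ is an integer and every ambiguous $x$ satisfies
$$\|x\|_{P(\mathscr M)}<2\lambda\delta .$$

A good set has $K_\lambda\ge P(\mathscr M)-2\lambda\delta$. We first find good sets for which $P/m$ is a large constant. We then enlarge this ratio exponentially, many times over, without changing $\delta/m$.

### A. Harmonic Moduli

The starting moduli have reciprocals in arithmetic progression.

**Lemma 1.** There is a constant $V_0$ with the following property. Let $V\ge V_0$ be real, and let $D$ be a positive multiple of $\Lambda(V/\alpha)$. Then
$$\mathscr H=\{D/v:\ v\in\mathbb Z,\ V\le v\le V/\alpha\}$$
is good at level $m=D/V$, and $P(\mathscr H)=D/W$.

*Proof.* The moduli lie in $[\alpha m,m]$. For large $V$ we have $W\mid D$, and two consecutive values of $v$ occur, so $\operatorname{lcm}(\mathscr H)=D$.

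Let $x$ be ambiguous and put $\theta=x/D$. Then
$$\|v\theta\|_1<\frac{\alpha v}{2V}\qquad(V\le v\le V/\alpha).$$
By Dirichlet's approximation theorem, there are integers $a$ and $1\le q\le k$ such that $\phi=q\theta-a$ satisfies $|\phi|\le1/(k+1)$. Put $U=V/q$ and take $v=qu$. For each integer $u\in[U,U/\alpha]$ there is an integer $b_u$ with
$$|u\phi-b_u|<\frac{\alpha u}{2U}.\tag{3}$$

Let $u_0=\lceil U\rceil$ and $u_1=\lfloor(1-|\phi|)U/\alpha\rfloor$. Since
$$\frac{1-|\phi|}{\alpha}\ge \frac{k}{(k+1)\alpha}>1,$$
we have $u_1-u_0\gg U$ for large $V$. For $u_0\le u<u_1$, (3) gives
$$|b_{u+1}-b_u|<|\phi|+\alpha u_1/U\le1 .$$
So $b_u$ has one value $b$ throughout $[u_0,u_1]$. Comparing (3) at the two endpoints gives $(u_1-u_0)|\phi|<1$. Therefore $\phi=O(1/U)$, and $u_1=U/\alpha+O(1)$.

By (3), both $b/u_0$ and $b/u_1$ are at distance less than $\alpha/(2U)$ from $\phi$. Hence
$$\alpha>|b|\left(\frac U{u_0}-\frac U{u_1}\right)=|b|\big(1-\alpha+O(1/U)\big).$$
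As $\alpha/(1-\alpha)<k$, this forces $|b|\le k-1$ for large $V$. Consequently
$$|\phi|<\frac\alpha{2U}+\frac{k-1}{u_1}\le\frac{\lambda\alpha}{2U}.$$
The last inequality is immediate if $k=1$. Otherwise it holds for large $V$ because $\lambda>2k-1$. Finally,
$$\left|x-\frac{aD}q\right|=\frac{D|\phi|}q<\frac{\lambda\alpha D}{2V}=2\lambda\delta,$$
and $aD/q$ is a multiple of $D/W$. ∎

### B. Lifting

**Lemma 2.**

(a) If $\mathscr M$ is good at level $m$ and $q$ is a positive integer, then $q\mathscr M$ is good at level $qm$, and $P(q\mathscr M)=qP(\mathscr M)$.

(b) Let $\mathscr M_1,\dots,\mathscr M_r$ be good at level $m$. Suppose that the numbers $P_i=P(\mathscr M_i)$ have a common divisor $G\ge4\lambda\delta$. Then their union is good at level $m$, with $P=\operatorname{lcm}(P_1,\dots,P_r)$.

*Proof.* Part (a) follows from $\|qx\|_{qn}=q\|x\|_n$.

For (b), let $x$ be ambiguous for the union. For each $i$ choose $z_i\in P_i\mathbb Z$ with $|x-z_i|<2\lambda\delta$. The $z_i$ are multiples of $G$ and differ by less than $G$. Thus they coincide, and their common value is divisible by every $P_i$. ∎

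Call a triple $(G,\mu,L)$ **achievable** if, at every real level $m\ge\mu$, there is a good set $\mathscr M$ with $G\mid P(\mathscr M)$ and $|\mathscr M|\le L$. It suffices to check $\mu\le m<2\mu$, since Lemma 2(a) allows scaling by powers of two.

**Lemma 3.** If $(G,\mu,L)$ is achievable and $2\le Q\le G/(2\lambda\mu)$, then
$$\big(G\Lambda(Q),\ Q\mu,\ \pi(Q)L\big)$$
is achievable.

*Proof.* Let $Q\mu\le m<2Q\mu$. For each prime up to $Q$, let $q$ be its largest power not exceeding $Q$. Since $m/q\ge\mu$, there is a set $\mathscr M_q$ that is good at level $m/q$, with $G\mid P(\mathscr M_q)$ and $|\mathscr M_q|\le L$.

Each $q\mathscr M_q$ is good at level $m$, and $qG\mid P(q\mathscr M_q)$. Moreover,
$$G\ge2\lambda Q\mu>\lambda m>4\lambda\delta.$$
By Lemma 2(b), the union of these $\pi(Q)$ sets is good. Its value of $P$ is divisible by the lcm of the numbers $qG$, which is $G\Lambda(Q)$. ∎

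Each group in this proof is designed at its own level $m/q$. This is why lifting costs nothing in relative error tolerance.

**Theorem 1.** Let $\lambda\ge1$, $\lambda\notin\{3,5,\dots\}$, $0<c<c_k$ and $\delta=cm$. There is a constant $C$ such that, for all large $m$ and
$$y=\frac{m}{C\,\Pi(m)},$$
there is an explicit set $\mathscr M$, good at level $m$, with
$$|\mathscr M|=O(y),\qquad \Lambda(y)\mid P(\mathscr M),\qquad K_\lambda(\mathscr M,\delta)\ge P(\mathscr M)-2\lambda\delta\ge e^y .$$
If $\lambda=1$, this set is $\delta$-rigid.

*Proof.* Put $f(t)=t(1+1/\log t)$. By (2), there is an absolute constant $T\ge e$ such that
$$\Lambda(f(t))\ge2e^t\ge f(e^t)\qquad(t\ge T).\tag{4}$$

Fix $V\ge\max(V_0,2\lambda We^T)$, and set
$$D=\Lambda(2V/\alpha),\qquad G_0=D/W,\qquad \mu_0=D/(2V),\qquad L_0=2V/\alpha .$$
For a level $m'\in[\mu_0,2\mu_0)$, apply Lemma 1 with $D/m'\in(V,2V]$ in place of $V$. This shows that $(G_0,\mu_0,L_0)$ is achievable. Also $G_0/(2\lambda\mu_0)\ge2e^T$.

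Given $y\ge T$, take logarithms repeatedly to obtain
$$t_1<\dots<t_s=y,\qquad t_{i+1}=e^{t_i},\qquad T\le t_1<e^T .$$
Put $Q_i=f(t_i)$ and
$$(G_i,\mu_i,L_i)=\big(G_{i-1}\Lambda(Q_i),\ Q_i\mu_{i-1},\ \pi(Q_i)L_{i-1}\big).$$

We check that Lemma 3 applies at every step. At the first step, $Q_1\le2e^T\le G_0/(2\lambda\mu_0)$. If it applies at step $i<s$, then (4) gives
$$\frac{G_i}{2\lambda\mu_i}=\frac{G_{i-1}}{2\lambda\mu_{i-1}}\cdot\frac{\Lambda(Q_i)}{Q_i}\ge\Lambda(Q_i)\ge Q_{i+1}.$$
Thus $(G_s,\mu_s,L_s)$ is achievable, with $\Lambda(y)\mid G_s$ and $G_s\ge2e^y$.

Since $\log t_{i+1}=t_i\ge2\log t_i$, we have $\sum_i1/\log t_i\le2$. Therefore, for a constant $C\ge1$,
$$\mu_s=\mu_0\prod_{i=1}^s t_i\left(1+\frac1{\log t_i}\right)\le C\,y\,\Pi(y).$$
By (2), the number of moduli is bounded by a telescoping product:
$$L_s\ll\prod_{i=1}^s\frac{t_i}{\log t_i}=\frac y{\log t_1}\le y .$$

Now take $y=m/(C\,\Pi(m))$. Then $\mu_s\le m$, so the required set exists at level $m$. For large $m$ we have $2e^y-2\lambda\delta\ge e^y$.

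Finally let $\lambda=1$, so that $W=1$. Suppose that multiples $y_n\in n\mathbb Z$ have spread less than $4\delta$. The midpoint of their extremes is ambiguous, so it is at distance less than $2\delta$ from a multiple $z$ of $\operatorname{lcm}(\mathscr M)$. Then $|y_n-z|<4\delta\le n$, which gives $y_n=z$ for all $n$. ∎

**Corollary 1.** For each $0<\beta<1/2$ there is $C$ such that the following holds for large $m$. Every interval of length $\beta m$ that contains a multiple of each positive integer up to $m$ contains a common multiple of all positive integers up to $m/(C\,\Pi(m))$.

*Proof.* Apply the rigidity in Theorem 1 with $\beta/4<c<1/8$. ∎

The interval $[m/2,m]$ shows that $\beta=1/2$ is not allowed.

**Example.** The constants in Theorem 1 are large, but the mechanism is visible with small numbers. As in Lemma 2(b), a union of $\delta$-rigid sets is $\delta$-rigid if their lcms share a divisor of size at least $4\delta$.

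The set $\{10,12,15\}=\{60/6,60/5,60/4\}$ is rigid for $4\delta=5$, because $\gcd(10,15)=5$ and $\gcd(30,12)=6$. Scale it by $7,8,9,11$ and take the union. This gives twelve moduli up to $165$, rigid for $4\delta=35$, with lcm $332640$.

Scale that set by every integer in $(4500,9000]$ and take the union again. The moduli are at most $m=1485000$, and they are rigid for $\delta=39375>m/38$. Their lcm is
$$332640\,\Lambda(9000)>10^{2700}.$$
For the same $m$ and $\delta$, any single-stage design of [2], [3] has lcm at most $m\Lambda(9)<4\times10^9$.

## IV. Reconstruction Scheme

The set in Theorem 1 comes with a tree. After all scalings are carried out, every node is good at level $m$.

- Each leaf is a set of harmonic moduli $D'/v$ with $v\le2V/\alpha$. It has $P=D'/W>Vm/W>6\lambda\delta$.
- Each inner node is the union of its children. Their values $P_1,\dots,P_r$ share a known divisor $G\ge4\lambda\delta$.

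Step 2 below is the closed-form RCRT of [2], [3].

**Algorithm 1**

**Input:** the erroneous residues $\tilde r_n$, $n\in\mathscr M$.

**Step 1.** At each leaf, compute the set $\mathcal X$ of real $X'$ with $\|X'-\tilde r_n\|_n<\delta$ for all its moduli. Pick $X_0\in\mathcal X$ and reduce $\mathcal X$ modulo $P$ into $(X_0-2\lambda\delta,X_0+2\lambda\delta)$. Return the average of the infimum and supremum of the reduced set.

**Step 2.** At each inner node, given the estimates $\hat X_1,\dots,\hat X_r$ of its children, compute
$$z_i=G\big[(\hat X_i-\hat X_1)/G\big].$$
Solve $Z\equiv z_i\pmod{P_i}$, $1\le i\le r$, by CRT and return $\hat X_1+Z$.

**Output:** the estimate $\hat X$ at the root, reduced modulo $P(\mathscr M)$ into $[-\lambda\delta,P(\mathscr M)-\lambda\delta)$.

**Theorem 2.** For the moduli of Theorem 1 and $0\le X\le P(\mathscr M)-2\lambda\delta$, Algorithm 1 gives $|\hat X-X|<\lambda\delta$. For rational parameters and residues, its running time is polynomial in $m$ and the input length.

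*Proof.* We show that every node returns an estimate with $\|\hat X-X\|_P<\lambda\delta$.

At a leaf, $\mathcal X$ is open and contains $X$. Its differences are ambiguous, so the reduction in Step 1 is possible. Two reduced points differ by less than $4\lambda\delta<P-2\lambda\delta$. Their difference is also at distance less than $2\lambda\delta$ from $P\mathbb Z$, so they differ by less than $2\lambda\delta$. Since the reduced set is open, all its points are at distance less than $\lambda\delta$ from the returned value.

At an inner node, write $\hat X_i\equiv X+\epsilon_i\pmod{P_i}$ with $|\epsilon_i|<\lambda\delta$. As $|\epsilon_i-\epsilon_1|<G/2$, rounding gives
$$z_i=\hat X_i-\hat X_1-(\epsilon_i-\epsilon_1).$$
The integer $X+\epsilon_1-\hat X_1$ therefore solves all the congruences. The returned value is congruent to $X+\epsilon_1$ modulo $\operatorname{lcm}(P_1,\dots,P_r)$, as required. At the root, the restriction on $X$ selects the correct representative.

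The tree has $O(m)$ nodes. At each leaf, $\mathcal X$ consists of $O(1)$ intervals modulo $D'$. All CRT moduli divide $\Lambda(m)$ and so have $O(m)$ bits. This proves the time bound. ∎

**Remark 1.** For $\lambda=1$, the number $X+\Delta_n$ is the unique element of $\tilde r_n+n\mathbb Z$ at distance less than $2\delta\le n/2$ from $\hat X$. Thus every residue is unfolded exactly. Averaging the unfolded values gives an error of at most $\max_n|\Delta_n|$, however small the actual errors are.

## V. Upper Bounds on the Dynamic Range

### A. Above the Threshold

**Theorem 3.** Let $\lambda\ge1$ and $\delta>c_km$. Then $K_\lambda(m,\delta)\le(4k+2)\delta$.

*Proof.* We have $4\delta>km/(k+1)$ and $\lambda<2k+1$. Hence there is $h<4\delta$ with
$$(k+1)h\ge km,\qquad (2k+1)h>4\lambda\delta .$$
The interval $[kh,(k+1)h]$ contains a multiple of every $n\le h$, because its length is $h$. If $h<n\le m$, it contains $kn$.

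Its midpoint $x=(k+\tfrac12)h$ is therefore ambiguous for every $\mathscr M\subseteq\{1,\dots,m\}$. Also $2\lambda\delta<x<(4k+2)\delta$. ∎

### B. Below the Threshold

Let $\delta=cm$ and $R=\lceil1/(2c)\rceil$. For $t\ge1$, consider colorings of $\mathbb R$ in which any two numbers $x,x'$ of the same color satisfy
$$\|x-x'\|_n<n/R\qquad\text{for all positive integers }n\le t .$$
Let $F(t)$ be the logarithm of the least possible number of colors. It is nondecreasing and depends only on $\lfloor t\rfloor$. Recording $\lfloor R\langle x\rangle_n/n\rfloor$ for each $n$ shows that $F(t)\le t\log R$.

Two of the numbers $3\lambda\delta i$, $0\le i\le e^{F(m)}$, have the same color. Their difference is ambiguous, since $m/R\le2\delta$. Hence
$$K_\lambda(m,\delta)\le3\lambda\delta\,e^{F(m)}.\tag{5}$$

**Remark 2.** Recording only the moduli in $\mathscr M$ gives $K_\lambda(\mathscr M,\delta)\le3\lambda\delta R^{|\mathscr M|}$ in the same way. Reaching the range $e^y$ of Theorem 1 therefore requires $\gg y$ moduli. So the number used there is optimal up to a constant factor.

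**Lemma 4.** For large $t$, we have $F(t)\ll \dfrac t{\log t}\,\Pi(\log_2t)$.

*Proof.* Put $z=t/\log t$. Let $S$ be the lcm of the integers up to $t$ that have no prime factor above $z$. Then $\log S\le\pi(z)\log t$. So $\log(RS)\le At/\log t$ for a constant $A>0$.

Color $x$ by recording $\lfloor R\langle x\rangle_S\rfloor$ and, for each prime $p\in(z,t]$, the color of $x/p$ in an optimal coloring for $t/p$. The first entry handles every $n$ dividing $S$. Every other $n\le t$ has the form $pj$ with $p>z$ and $j\le t/p$, and is handled by the entry for $p$. Thus
$$F(t)\le\frac{At}{\log t}+\sum_{z<p\le t}F(t/p).\tag{6}$$

Set $F(0)=0$ and $a_j=F(j)-F(j-1)\ge0$, and define
$$H(t)=A+\sum_{j\le t}\frac{a_j}j .$$
The sum in (6) is at most $\sum_{j\le\log t}a_j\pi(t/j)$. By (2), for large $t$,
$$F(t)\le\frac t{\log t}\left(1+O\!\left(\frac{\log_2t}{\log t}\right)\right)H(\log t).\tag{7}$$

Let $t_0$ be large and $t\ge e^{t_0}$. Partial summation, (7) and the monotonicity of $H$ give
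$$\begin{aligned}
H(t)&\le H(t_0)+\frac{F(t)}t+\int_{t_0}^t\frac{F(u)}{u^2}\,du\\
&\le H(\log t)\big(\log_2t-\log_2t_0+O(1)\big).
\end{aligned}$$
The $O(1)$ term is independent of $t_0$, because $\int^\infty\log_2u\,/(u\log^2u)\,du$ converges. We may therefore fix $t_0$ so that
$$H(t)\le H(\log t)\log_2t\qquad(t\ge e^{t_0}).$$
Iterating gives $H(t)\le H(e^{t_0})\,\Pi(\log t)$ for all $t\ge1$. Substitution in (7) proves the lemma. ∎

Theorem 1, inequality (5) and Lemma 4 now give the answer below the threshold.

**Theorem 4.** Fix $\lambda\ge1$ with $\lambda\notin\{3,5,\dots\}$, and fix $0<c<c_k$. For large $m$,
$$\frac m{\Pi(m)}\ \ll\ \log K_\lambda(m,cm)\ \ll\ \frac m{\log m}\,\Pi(\log_2m).$$
In particular, $K_\lambda(m,cm)=\exp\big(m/(\log m)^{1+o(1)}\big)$.

## VI. Further Analysis of Rigid Moduli

The lcm of a rigid set cannot have very large prime factors unless it is itself small. This gives tighter bounds for $K^*$. We use the following observation twice. If $\mathscr M\subseteq\{1,\dots,m\}$ has lcm $M$, and no prime factor of $M$ exceeds $z$, then
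$$\log M\le\pi(z)\log m.\tag{8}$$

**Theorem 5.** Fix $0<c<1/8$. As $m\to\infty$,
$$\frac{m\,(\log_3m)^{-1-o(1)}}{\log m\,\log_2m}\ \le\ \log K^*(m,cm)\ \le\ \frac{m\,(\log_4m)^{1+o(1)}}{\log m\,\log_2m}.$$

*Proof.* The lower bound is Theorem 1 with $\lambda=1$.

For the upper bound, let $\mathscr M$ be $\delta$-rigid with lcm $M$, where $\delta=cm$. We may assume $M\ge2\delta m$. Let $p$ be the largest prime factor of $M$. We claim that
$$F(m/p)\ge\log p.\tag{9}$$

Otherwise, two of the $p$ numbers $iM/p^2$, $0\le i<p$, have the same color in an optimal coloring for $m/p$. Multiplying their difference by $p$ gives $x=iM/p$, with $0<i<p$, such that
$$\|x\|_{pj}<pj/R\le2\delta\qquad(j\le m/p).$$
Every modulus coprime to $p$ divides $x$. Hence $x$ is ambiguous. But $\|x\|_M\ge M/p\ge2\delta$, which contradicts rigidity. This proves (9).

If $p\le m/\log^2m$, then (8) gives $\log M\ll m/\log^2m$, which suffices. Otherwise put $t=m/p<\log^2m$. By (9), $F(t)\gg\log m$, so $t\gg\log m$ and $\log t\asymp\log_2m$. Lemma 4 now gives
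$$t\gg\frac{\log m\,\log t}{\Pi(\log_2t)}\ge\frac{\log m\,\log_2m}{(\log_4m)^{1+o(1)}}.$$
By (8), $\log M\ll p=m/t$. ∎

For smaller errors, two stages are already asymptotically optimal.

**Theorem 6.** Let $1<4\delta\le m/(3\log m)$, and let $J$ be the least integer with $\Lambda(J)\ge4\delta$. As $m\to\infty$, uniformly in $\delta$,
$$\log K^*(m,\delta)=(1+o(1))\,\frac mJ .$$
If also $\delta\to\infty$, this equals $(1+o(1))\,m/\log\delta$.

*Proof.* By (2), $2\le J\le(1+o(1))\log m$. So $z=m/J$ satisfies $\log z\sim\log m$, and $z\ge8\delta$ for large $m$.

For the lower bound, take
$$\mathscr M=\{qj:\ z/2<q\le z,\ 1\le j\le J\}.$$
Consider multiples $y_n$ with spread less than $4\delta$. For fixed $q$, the numbers $y_{qj}$ are multiples of $q>4\delta$. They therefore have a common value, which is divisible by $q\Lambda(J)$. These common values coincide for all $q$, since $\Lambda(J)\ge4\delta$. Thus $\mathscr M$ is rigid.

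Every positive integer up to $z$ has a multiple in $(z/2,z]$. Hence $\Lambda(z)\mid\operatorname{lcm}(\mathscr M)$, and $\log K^*\ge(1+o(1))z$.

For the upper bound we use the partition test of [8, Corollary 1]. Let $\mathscr M$ be rigid with lcm $M$, and suppose that a prime $p>z$ divides $M$. The moduli divisible by $p$ have the form $pj$ with $j<J$. So their lcm $M_1$ divides $p\Lambda(J-1)$. If there are no other moduli, then $M<4\delta m$, which is negligible.

Otherwise let $M_2$ be the lcm of the other moduli. Then $g=\gcd(M_1,M_2)$ divides $\Lambda(J-1)$, so $0<g<4\delta$. By Bézout's identity, some multiple of $M_1$ and some multiple of $M_2$ differ by $g$. This contradicts rigidity.

We may therefore assume that all prime factors of $M$ are at most $z$. Then (8) gives $\log M\le(1+o(1))z$. The last assertion follows from (2), which gives $J\sim\log\delta$. ∎

## VII. Conclusion

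Integer moduli up to $m$ support an almost exponential dynamic range even when every residue may be wrong by a constant fraction of $m$. For reconstruction error at most $\delta$, the critical fraction is $1/8$. It rises toward $1/4$ in explicit steps as larger reconstruction errors are accepted.

The exact order of $\log K$ remains open for $\delta=cm$. The bounds in Theorem 4 differ by a factor $(\log\log m)^{1+o(1)}$, and those in Theorem 5 by $(\log\log\log m)^{1+o(1)}$. We have also not settled the boundary cases $c=c_k$ and $\lambda=3,5,7,\dots$.
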